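# The Minimax Regret of Additive Bandits with Unknown Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional Bayesian optimization often models the objective as a sum of low-dimensional components on overlapping groups of variables. In practice the groups are learned during optimization, and the cost of learning them has remained unknown. We determine this cost on finite domains, for decompositions of bounded treewidth and bounded degree. With $d$ relevant variables, groups of size at most $k\ge2$ and $T\ge d^4$ rounds, the minimax regret is
$$\min\Big\{d^{k/2}\sqrt T,\ \ d\,T^{\frac{2k-2}{3k-2}}\Big\}$$
up to factors polylogarithmic in $T$, whatever the number of irrelevant variables. For pairwise interactions this equals the rate $d\sqrt T$ of a learner who is told the groups. For $k\ge3$ it is polynomially larger. The upper bound rests on an exploration design that grafts pieces of near-optimal actions onto one another. The result is statistical: our algorithm does not run in polynomial time.

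## 1 Introduction

Optimizing a noisy black-box function of many variables takes exponentially many queries unless the function has structure. Additive models are a standard remedy. They assume that
$$f(x)=\sum_{e\in E}f_e(x_e),\tag{1.1}$$
where each group $e$ contains a few variables. The model was brought to Bayesian optimization with disjoint groups, with the aim of making the regret linear in the dimension [11]. It was then extended to overlapping groups whose dependency graph has small treewidth, so that $f$ can be maximized by message passing [17, 8].

The decomposition $E$ is rarely known, and learning it conflicts with keeping the regret low. A good learner stays near the optimum. There the strong interactions tie variables together and hide the weak ones. This leads to the question we study: *What is the smallest achievable regret when the groups overlap and are unknown, and can it still be linear in the dimension?*

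We answer this question up to logarithmic factors when each variable takes a bounded number of values and the decomposition has bounded treewidth and degree.

**Contributions.** First, we give an algorithm, Grafted Exploration, with the regret stated in the abstract. For an unknown tree of bounded degree on $d$ variables, its regret is $\tilde O(d\sqrt T)$. The best earlier guarantees we know come from sparse linear bandits and give $\min\{d^{3/2}\sqrt T,\,dT^{2/3}\}$. For every $k\ge2$ we improve both terms of the corresponding bound by polynomial factors.

Second, we prove a matching lower bound. For $k\ge3$ it rules out regret $\tilde O(d\sqrt T)$, even if every variable lies in at most two groups. Among bounds linear in $d$, the best exponent of $T$ is $1/2,\ 4/7,\ 3/5,\dots$ for $k=2,3,4,\dots$

### 1.1 Related work

Kandasamy et al. [11] analyze known disjoint groups; their arXiv version reports an error in that analysis. Mutný and Krause [14] obtain no-regret guarantees with known structure. Rolland et al. [17] and Hoang et al. [10] introduce overlapping groups. Rolland et al. work on finite domains, as we do. They learn the graph by Gibbs sampling and leave the regret of their algorithm open. Other structure learners appear in [7, 8]. Ziomek and Bou-Ammar [22] observe that these learners have no guarantees and can be misled. They pose the problem with an adversarially chosen unknown decomposition, and their regret bound contains the model mismatch summed over all rounds. Section 4 compares our result with sparse linear bandits [1, 9].

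Several of our tools are borrowed. Obtaining an exploration distribution from a minimax theorem, and comparing estimated with true gaps across phases, are techniques from contextual bandits [6, 2]. Our fitting step combines robust estimation under a designed distribution [4] with a criterion like that of the Dantzig selector [5]. Our warm start is a simple form of the geometric error contraction for sparse additive models with independent one-hot features in [16]. Hashing away irrelevant variables appears in [21, 15].

**Notation.** We write $[p]=\{1,\dots,p\}$ and $\mathrm{gap}_f(x)=\max f-f(x)$. The uniform distribution on $[b]^p$ is $\pi$. For $A\subseteq[p]$, let $\mathcal P_r(A)$ be the span of the functions that depend on at most $r$ coordinates, all in $A$. Its dimension is at most $(b|A|+1)^r$. The letter $L$ stands for a factor $C\log^C(2\Delta dT)$, where $C$ depends only on the constants $k,b,w$ defined below and may change between occurrences.

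## 2 Grafted Exploration

Fix integers $k\ge2$, $b\ge2$, $w\ge k-1$ and $\Delta\ge2$, and let $p\ge d\ge1$.

**Definition 2.1 (Model class).** A family $E$ of nonempty subsets of $[p]$, called groups, is *admissible* if:

- every group has at most $k$ variables, and the union of the groups has at most $d$;
- every variable lies in at most $\Delta$ groups;
- the graph joining variables that share a group has treewidth at most $w$.

The class $\mathcal F$ consists of the functions (1.1) on $[b]^p$ with $E$ admissible and $|f_e|\le1$.

Thus $|E|\le\Delta d$ and $\|f\|_\infty\le\Delta d$. In round $t$ the learner picks $x_t\in[b]^p$ and observes $f(x_t)$ plus independent standard Gaussian noise. Its regret is $\mathbb E\sum_{t\le T}\mathrm{gap}_f(x_t)$. It knows $T$ and the parameters of the class, but not $E$.

The algorithm keeps a reference estimate $\bar f\in\mathcal F$ together with an admissible decomposition of $\bar f$. This decomposition need not be the true one. There are three building blocks.

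**Forest and completions.** Put $\omega=3w+3$ and $K=k\omega$. Lemma A.1 arranges the variables in a rooted forest whose root-to-leaf paths have at most $H=O(w\log 2d)$ nodes, with $H\ge2$. Each group of $\bar f$ lies on one such path.

Let $D_v$ consist of $v$ and its descendants. Let $\mathrm{cl}(A)$ consist of $A$ and its ancestors, and call $U$ *closed* if $\mathrm{cl}(U)=U$. An *antichain* is a set, possibly empty, in which no node is an ancestor of another. For closed $U$, the *completion* $x^U$ agrees with $x$ on $U$ and fills in the other coordinates so as to maximize $\bar f$. Appendix A fixes the tie-breaking rule.

**Frontier queries.** Mark each node independently with probability $1/H$. The *frontier* $F$ is the set of marked nodes with no marked strict ancestor. Let $U_0$ be the set of nodes $v$ for which $\mathrm{cl}(\{v\})$ contains no mark. Draw independent uniform signs $\xi_v$, and form the closed set
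$$U=U_0\cup\{v\in F:\xi_v=1\}.$$
Given a distribution $\rho$ of full support, draw $X\sim\rho$ independently and query $X^U$.

For each antichain $W$ with $|W|\le k$, fix an $L^2(\rho)$-orthonormal basis of $\mathcal P_K(\mathrm{cl}\,W)$. For each basis function $\psi$ define
$$\alpha_W=\frac{\mathbf 1\{W\subseteq F\}}{\mathbb P(W\subseteq F)}\prod_{v\in W}(2\xi_v),\qquad M_{W,\psi}(g)=\mathbb E\big[\alpha_W\,\psi(X)\,g(X^U)\big].$$

The routine $\mathrm{Fit}(\bar f,\rho,f_0,n)$ makes $n$ independent queries of this kind. With $y$ denoting the response, it computes a median-of-means estimate $\hat M_{W,\psi}$ from the values $\alpha_W\psi(X)(y-f_0(X^U))$. It returns
$$\hat f\in\arg\min_{h\in\mathcal F}\ \max_{W,\psi}\big|M_{W,\psi}(h-f_0)-\hat M_{W,\psi}\big|.\tag{2.1}$$
The minimum exists because $\mathcal F$ is compact. The function $f_0$ serves only to reduce variance.

**Choice of design.** The *leverage* of a linear space $V$ at $x$, under a finite measure $\rho$, is
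$$\Lambda(V,\rho;x)=\sup\Big\{h(x)^2:\ h\in V,\ \textstyle\int h^2\,d\rho\le1\Big\}.$$
Write $\Lambda_W(\rho;x)$ when $V=\mathcal P_K(\mathrm{cl}\,W)$. Write $W\prec e$ if $W$ is an antichain contained in $\mathrm{cl}(e)$. Since $\mathrm{cl}(e)$ is a union of at most $k$ paths, there are at most $(H+1)^k$ such $W$, each of size at most $k$. We measure a design by
$$\Phi(\rho;x)=\max_{E\text{ admissible}}\ \sum_{e\in E}\ \sum_{W\prec e}\Lambda_W(\rho;x)^{1/2}.$$
Theorem 3.2 provides designs with small $\Phi$ and small expected gap. For $\theta>0$ put $m_\theta=\min\{d,\theta^{-1/k}\}$.

> **Algorithm 1: Grafted Exploration.** The parameter $\lambda$ is a sufficiently large factor of the form $L$. Stop after $T$ queries.
>
> 1. *Hashing.* If $p>d^2T$, assign the variables independently and uniformly to $d^2T$ buckets. Treat each bucket as one variable by giving its members a common value.
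> 2. *Warm start.* Set $f_0=0$. Repeat $\lceil\log_2(\Delta d)\rceil$ times: $f_0\leftarrow\mathrm{Fit}(0,\pi,f_0,\lceil\lambda\Delta^2d^2\rceil)$.
> 3. *Phases.* Set $\bar f=f_0$. For $\theta=1,\frac12,\frac14,\dots$, take the design $\rho$ of Theorem 3.2 for $(\bar f,\theta)$ and update
> $$\bar f\leftarrow\mathrm{Fit}\big(\bar f,\rho,f_0,\lceil\lambda\,\theta^{-2}m_\theta^{k-2}\rceil\big).$$

## 3 Main results

This section addresses two questions.

- How accurately can $f$ be estimated from queries that are nearly optimal on average?
- Can any learner do better than the resulting regret?

Throughout, let
$$\mathcal R(d,T)=\min\Big\{d^{k/2}\sqrt T,\ d\,T^{\frac{2k-2}{3k-2}}\Big\}=d\sqrt T\cdot\min\big\{d,\,T^{\frac1{3k-2}}\big\}^{\frac{k-2}{2}}.$$

### 3.1 Estimation and regret guarantees

We begin with an error bound that holds for any design and any reference function.

**Theorem 3.1.** Let $p\le d^2T$ and $f,\bar f,f_0\in\mathcal F$. Suppose $\|f-f_0\|_\infty\le B$ with $B\ge1$, that $\rho$ has full support, and that $n\ge L$. With probability at least $1-T^{-2}$, the output of $\mathrm{Fit}(\bar f,\rho,f_0,n)$ satisfies
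$$|\hat f(x)-f(x)|\le\frac{LB}{\sqrt n}\,\Phi(\rho;x)\quad\text{for all }x.$$

The next theorem is the central step.

**Theorem 3.2.** Let $\bar f\in\mathcal F$, $\theta\in\{1,\frac12,\frac14,\dots\}$ and $\tau=4\Delta d\,\theta$. There is a distribution $\rho$ of full support with $\mathbb E_\rho\,\mathrm{gap}_{\bar f}\le3\tau$ and
$$\Phi(\rho;x)\le L\,\Delta d\;m_\theta^{(k-2)/2}\Big(1+\frac{\mathrm{gap}_{\bar f}(x)}\tau\Big)\quad\text{for all }x.$$

Here is the idea; the proof is in Appendix C. By duality, it suffices to serve one distribution $\mu$ of near-optimal actions at a time. Sampling from $\mu$ itself can fail, because two common local patterns may rarely occur together. We therefore resample whole subtrees of the forest, conditionally on their boundaries. This preserves the expected value of $\bar f$. It also bounds the leverage of any $k$ variables, up to a factor $L$, by a product of leverages $R_i$ attached to single variables. Each $R_i$ has mean at most $L$. The degree bound then reduces $\Phi$ to $\sum_iR_i^{k/2}\le(\sum_iR_i)^{k/2}$.

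Together, the two theorems give the regret bound.

**Theorem 3.3.** For all $p\ge d$, $T\ge1$ and $f\in\mathcal F$, the regret of Algorithm 1 is at most
$$L\big(\Delta\,\mathcal R(d,T)+\Delta^3d^3\big).$$

### 3.2 Optimality

**Theorem 3.4.** There is $c>0$, depending only on $k$, such that for all $p\ge d$ and $T\ge1$, every learner has regret at least $c\,\mathcal R(d,T)$ on some $f\in\mathcal F$.

If $k\ge3$ and the degree condition is removed from Definition 2.1, the lower bound increases to
$$c\min\Big\{d^{k/2}\sqrt T,\ d\,T^{\frac{2k-3}{3k-4}}\Big\}.$$

For $T\ge d^4$ we have $d^3\le d\sqrt T\le\mathcal R(d,T)$. Hence, for fixed $k,b,w,\Delta$, **the minimax regret over $\mathcal F$ is $\mathcal R(d,T)$ up to factors polylogarithmic in $T$**. A few remarks help interpret this.

- If $E$ is known, the problem is a linear bandit of dimension $O(d)$ with at most $b^d$ distinct arms. Phased elimination [12, Ch. 22] then gives $\tilde O(d\sqrt T)$ for $T\ge d^4$, and singleton groups show that this is optimal. Not knowing $E$ therefore costs the factor $\min\{d,T^{1/(3k-2)}\}^{(k-2)/2}$.
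- For $k\ge3$ the rate changes at $T=d^{3k-2}$. Before that point it pays to query uniformly random actions occasionally. After it, the rate can be attained without relying on them.
- The degree may grow polylogarithmically without changing the rate. By the second part of Theorem 3.4, it cannot be left unrestricted when $k\ge3$.

### 3.3 Runtime

The design solves a convex program over distributions on $[b]^p$, and (2.1) searches over admissible decompositions. We do not claim a polynomial-time implementation of either step. We have not optimized the dependence of $L$ on $k,b,w$.

## 4 Connection to sparse linear bandits

In the one-hot features of all groups of size at most $k$, each $f\in\mathcal F$ is an $O(d)$-sparse linear function in dimension $O(p^k)$. The table lists the resulting guarantees in their most favorable case, $p=d$. It omits logarithms and lower-order terms, and for [1] it also omits the dependence on the reward range.

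| Method | General $k$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Sparse confidence sets [1] | $d^{(k+1)/2}\sqrt T$ | $d^{3/2}\sqrt T$ | $d^2\sqrt T$ |
| Explore then commit [9] | $dT^{2/3}$ | $dT^{2/3}$ | $dT^{2/3}$ |
| Minimax rate | $\mathcal R(d,T)$ | $d\sqrt T$ | $\min\{d^{3/2}\sqrt T,\ dT^{4/7}\}$ |

The first row multiplies the worst leverage, $d^k$, by the sparsity $d$ under the square root. For arbitrary action features this product is unavoidable [12, Ch. 24]. Theorem 3.2 shows that in our model only a few groups can have large leverage at the same action.

## 5 Conclusions

We determined the minimax regret of additive bandits on finite domains when an unknown decomposition has bounded treewidth and degree. Unknown pairwise structure costs only logarithmic factors, while unknown structure of higher order costs a polynomial factor. Three questions remain open.

- **Efficient algorithms.** Can the rate be attained in polynomial time, even for trees?
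- **General graphs.** Is $\tilde O(d\sqrt T)$ attainable for $O(d)$ pairwise groups without the degree or the treewidth condition?
- **Continuous domains.** Our grafts match boundary values exactly, which becomes expensive as $b$ grows. Sharp rates for smooth components need a further idea.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[2] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.

[3] H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. SIAM J. Comput., 1998.

[4] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.

[5] E. Candès, T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Statist., 2007.

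[6] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.

[7] J. Gardner, C. Guo, K. Weinberger, R. Garnett, R. Grosse. Discovering and exploiting additive structure for Bayesian optimization. AISTATS, 2017.

[8] E. Han, I. Arora, J. Scarlett. High-dimensional Bayesian optimization via tree-structured additive models. AAAI, 2021.

[9] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[10] T. N. Hoang, Q. M. Hoang, R. Ouyang, K. H. Low. Decentralized high-dimensional Bayesian optimization with factor graphs. AAAI, 2018.

[11] K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. ICML, 2015. arXiv:1503.01673.

[12] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math., 2019.

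[14] M. Mutný, A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. NeurIPS, 2018.

[15] A. Nayebi, A. Munteanu, M. Poloczek. A framework for Bayesian optimization in embedded subspaces. ICML, 2019.

[16] S. Oymak, M. Mahdavi, J. Chen. Learning feature nonlinearities with non-convex regularized binned regression. arXiv:1705.07256, 2017.

[17] P. Rolland, J. Scarlett, I. Bogunovic, V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. AISTATS, 2018. arXiv:1802.07028.

[18] G.-C. Rota. On the foundations of combinatorial theory I: theory of Möbius functions. Z. Wahrscheinlichkeitstheorie, 1964.

[19] C. Sinz. Towards an optimal CNF encoding of Boolean cardinality constraints. CP, 2005.

[20] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[21] H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. WAOA, 2013.

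[22] J. Ziomek, H. Bou-Ammar. Are random decompositions all we need in high dimensional Bayesian optimisation? ICML, 2023. arXiv:2301.12844.

## A Forests, completions and leverage

Let $S$ be the union of the groups of $\bar f$. Given a forest on $[p]$, let $\partial v$ be the set of variables outside $D_v$ that share a group of $\bar f$ with a variable in $D_v$. By definition, $\partial u\subseteq D_v\cup\partial v$ whenever $u\in D_v$.

**Lemma A.1.** There is a rooted forest on $[p]$, with paths of $O(w\log2d)$ nodes, such that:

- variables outside $S$ are isolated roots;
- every group of $\bar f$ lies on a root-to-leaf path;
- each $\partial v$ consists of at most $\omega$ ancestors of $v$.

*Proof.* A graph of treewidth at most $w$ on at most $d$ vertices has a rooted tree decomposition of width at most $3w+2$ and depth $O(\log2d)$ [3]. Take one for the graph on $S$, and let $t(i)$ be the highest bag containing $i$. Place $i$ above $j$ if $t(i)$ is a strict ancestor of $t(j)$, or if $t(i)=t(j)$ and $i<j$. This order is a forest of the required height. Add the other variables as isolated roots.

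If $i$ and $j$ share a group, they share a bag. Both $t(i)$ and $t(j)$ lie at or above that bag, so $i$ and $j$ are comparable. This proves the second property. It also shows that every $j\in\partial v$ is an ancestor of $v$. Such a $j$ occurs in a bag at or below $t(v)$, and in a bag at or above $t(v)$. The bags containing $j$ are connected, so $j\in t(v)$. Hence $|\partial v|\le\omega$. ∎

Let $\bar f_v$ be the sum of the components of $\bar f$ whose groups meet $D_v$. It depends only on the coordinates in $D_v\cup\partial v$. Let $a_v(x_{\partial v})$ be the smallest value of $x_v$ that occurs in a maximizer of $\bar f_v$ over $x_{D_v}$. Define $z=x^U$ from the roots downward: $z_v=x_v$ for $v\in U$, and $z_v=a_v(z_{\partial v})$ otherwise.

**Lemma A.2.** Let $U$ be closed.

1. $\bar f(x^U)\ge\bar f(x)$.
2. Each coordinate of $x^U$ is a function of at most $\omega$ coordinates of $x_U$.
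3. If $U\cup\{v\}$ is closed, then $x^U$ and $x^{U\cup\{v\}}$ agree outside $D_v$.

*Proof.* No group of $\bar f$ meets two disjoint subtrees. So once $x_v$ and $x_{\partial v}$ are fixed, maximizing $\bar f_v$ splits into maximizing $\bar f_u$ for each child $u$ of $v$. By induction, the top-down rule maximizes $\bar f_v$ on $D_v$. The complement of $U$ is a disjoint union of subtrees $D_v$ with $\partial v\subseteq U$, which gives (1). On each of these subtrees $x^U$ is determined by $x_{\partial v}$, which gives (2). Each filled coordinate is computed from its ancestors, which gives (3). ∎

**Lemma A.3.** Let $V=\mathcal P_r(A)$.

1. If $\rho\ge a\rho'$ with $a>0$, then $\Lambda(V,\rho;x)\le\Lambda(V,\rho';x)/a$.
2. If $\rho$ is a probability distribution, then $\Lambda(V,\rho;x)\ge1$ and $\mathbb E_{x\sim\rho}\Lambda(V,\rho;x)\le\dim V$.
3. $\Lambda(V,\pi;x)\le\dim V$ for every $x$.
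4. On measures of full support, $\rho\mapsto\log\Phi(\rho;x)$ is continuous and convex.

*Proof.* Part (1) is immediate. The first claim of (2) holds because $V$ contains the constants. On the support of $\rho$, the leverage equals $\sum_j\psi_j(x)^2$ for an orthonormal basis of the image of $V$ in $L^2(\rho)$. This gives the second claim.

Both $V$ and $\pi$ are invariant under relabeling the values of each coordinate. So $\Lambda(V,\pi;\cdot)$ is constant, and (3) follows from (2).

For (4), note that $1/\Lambda=\min\{\int h^2d\rho:h\in V,\ h(x)=1\}$ is positive, continuous and concave in $\rho$. Hence $\Lambda^{1/2}$ is log-convex. Finite sums and maxima preserve log-convexity. ∎

## B Proof of Theorem 3.1

We expand functions along the forest of $\bar f$, by Möbius inversion [18] on the lattice of closed sets. For a function $g$ and an antichain $W$, put
$$c_W(x)=\sum_{A\subseteq W}(-1)^{|A|}\,g\big(x^{\mathrm{cl}(W)\setminus A}\big).$$
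This expansion is sparse even if the groups of $g$ are unrelated to the forest.

**Lemma B.1.** Let $g$ be a sum of components on groups of size at most $k$.

1. For closed $U$, we have $g(x^U)=\sum_{W\subseteq U}c_W(x)$, where the sum is over antichains.
2. $c_W=0$ unless $W\prec e$ for some group $e$ of $g$.
3. $c_W\in\mathcal P_K(\mathrm{cl}\,W)$.

*Proof.* (1) Fix a closed $U'\subseteq U$. Let $J$ be the set of nodes of $U\setminus U'$ whose strict ancestors all lie in $U'$. If $A\subseteq W\subseteq U$ and $\mathrm{cl}(W)\setminus A=U'$, then $A\subseteq J$. Conversely, each $A\subseteq J$ arises from exactly one $W$, namely the set of lowest nodes of the closed set $U'\cup A$. So the coefficient of $g(x^{U'})$ on the right side is $\sum_{A\subseteq J}(-1)^{|A|}$. This equals $1$ if $U'=U$ and $0$ otherwise.

(2) By linearity, consider one component $g_e$. If some $v\in W$ lies outside $\mathrm{cl}(e)$, then $D_v\cap e=\emptyset$. By Lemma A.2(3), the terms for $A$ and $A\cup\{v\}$ cancel for every $A\subseteq W\setminus\{v\}$.

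(3) By Lemma A.2(2), each term $g_e(x^{\mathrm{cl}(W)\setminus A})$ depends on at most $k\omega$ coordinates in $\mathrm{cl}(W)$. ∎

**Lemma B.2.** There are numbers $q_{W,W'}\in[0,1]$ such that
$$M_{W,\psi}(g)=\Big\langle\psi,\ c_W+\sum_{W'\supsetneq W}q_{W,W'}\,c_{W'}\Big\rangle_{L^2(\rho)}.$$

*Proof.* By Lemma B.1(1), $g(X^U)=\sum_{W'}\mathbf 1\{W'\subseteq U\}\,c_{W'}(X)$, where
$$\mathbf 1\{W'\subseteq U\}=\mathbf 1\{W'\subseteq U_0\cup F\}\prod_{v\in W'\cap F}\frac{1+\xi_v}2.$$
Condition on marks for which $W\subseteq F$. Multiply by $\prod_{v\in W}(2\xi_v)$ and average over the signs. The result is
$$\mathbf 1\{W\subseteq W'\subseteq U_0\cup F\}\ 2^{-|(W'\setminus W)\cap F|}.$$
This lies in $[0,1]$, vanishes unless $W\subseteq W'$, and equals $1$ for $W'=W$. Now average over the marks given $W\subseteq F$, and over the independent $X$. ∎

*Proof of Theorem 3.1.* An antichain $W$ of size at most $k$ has at most $kH$ strict ancestors. Hence
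$$\mathbb P(W\subseteq F)\ge H^{-k}(1-1/H)^{kH}\ge(4H)^{-k}.$$
The variable $\alpha_W\psi(X)(y-f_0(X^U))$ has mean $M_{W,\psi}(f-f_0)$. Its second moment is at most $(1+B^2)\,\mathbb E\alpha_W^2\le LB^2$.

For $n$ independent copies of a variable with variance $\sigma^2$, the median of $\Theta(\log(2/\delta))$ block means has error $O(\sigma\sqrt{\log(2/\delta)/n})$ with probability at least $1-\delta$ [13]. There are at most $L(p+1)^k$ pairs $(W,\psi)$. So with probability at least $1-T^{-2}$, every estimate has error at most $\eta=LB/\sqrt n$. We work on this event.

Put $g=\hat f-f$. Since $f$ is a candidate in (2.1), we have $|M_{W,\psi}(g)|\le2\eta$ for all $W$ and $\psi$. Project the function in Lemma B.2 onto $\mathcal P_K(\mathrm{cl}\,W)$. This space contains $c_W$ and has dimension at most $L$. With norms in $L^2(\rho)$, we get
$$\|c_W\|\le L\eta+\sum_{W'\supsetneq W}\|c_{W'}\|.\tag{B.1}$$

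Let $N(W)$ count the groups $e$ of $f$ and of $\hat f$ with $W\prec e$. If $N(W)=0$ then $c_W=0$, and this covers all $|W|>k$. If $W\subseteq W'\prec e$ then $W\prec e$, so
$$\sum_{W'\supsetneq W}N(W')\le(H+1)^kN(W).$$
Apply (B.1) for $|W|=k,k-1,\dots,0$. Each of these steps loses a factor of at most $1+(H+1)^k$, so $\|c_W\|\le L\eta\,N(W)$ for all $W$. Finally, Lemma B.1(1) with $U=[p]$ gives
$$|g(x)|\le\sum_W\|c_W\|\,\Lambda_W(\rho;x)^{1/2}\le L\eta\sum_WN(W)\,\Lambda_W(\rho;x)^{1/2}\le2L\eta\,\Phi(\rho;x).\qquad∎$$

## C Proof of Theorem 3.2

### C.1 Grafting

For a distribution $\mu$ on $[b]^p$, define
$$R_i(x)=\Lambda\big(\mathcal P_{2K}(\mathrm{cl}\{i\}),\mu;x\big).$$
By Lemma A.3(2), $R_i\ge1$ and $\mathbb E_\mu R_i\le L$. If $u$ is an ancestor of $i$, then $R_u\le R_i$.

**Lemma C.1.** For every $\mu$ there is a distribution $\rho$ with $\mathbb E_\rho\bar f=\mathbb E_\mu\bar f$ such that
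$$\Lambda_W(\rho;x)\le L\prod_{u\in W}R_u(x)$$
for every antichain $W$ with $|W|\le k$ and every $x$ in the support of $\mu$.

*Proof.* To *graft* a point $z$ at $v$, replace $z_{D_v}$ by a fresh draw from the conditional law under $\mu$ of $X_{D_v}$ given $X_{\partial v}=z_{\partial v}$. Start from $Z\sim\mu$ and perform $k-1$ rounds. In each round, draw an independent frontier as in Section 2 and graft at all its nodes. Let $\rho$ be the law of the result.

*Step 1: the mean is preserved.* Put $\beta_u=\{u\}\cup\partial u$. Suppose $Z$ has the same marginal as $\mu$ on every $\beta_u$, and graft at $v$. Since $Z_{\partial v}$ has its $\mu$-marginal, the graft is almost surely well defined, and the new point has the $\mu$-marginal on $D_v\cup\partial v$. This set contains $\beta_u$ for every $u\in D_v$. For $u\notin D_v$, the set $\beta_u\subseteq\mathrm{cl}\{u\}$ is untouched.

So all these marginals are preserved. Each group of $\bar f$ is contained in $\beta_u$ for its lowest variable $u$. Therefore $\mathbb E_\rho\bar f=\mathbb E_\mu\bar f$.

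*Step 2: a product bound for prescribed grafts.* The lemma is trivial for $W=\emptyset$, so let $W=\{u_1,\dots,u_m\}$. Put $A_j=\mathrm{cl}\{u_1,\dots,u_j\}$. For $j\ge2$, let $v_j$ be the highest node of the nonempty path $A_j\setminus A_{j-1}$. Let $\nu_j$ be the law obtained from $\mu$ by grafting at $v_2,\dots,v_j$ in turn. We claim that
$$h(x)^2\le\prod_{i\le j}R_{u_i}(x)\cdot\mathbb E_{\nu_j}h^2\qquad\text{for all }h\in\mathcal P_{2K-(j-1)\omega}(A_j).\tag{C.1}$$

For $j=1$ we have $\nu_1=\mu$, and this is the definition of $R_{u_1}$. Let $j\ge2$ and $v=v_j$. Then
$$A_j\setminus D_v=A_{j-1},\qquad A_j\cap D_v\subseteq\mathrm{cl}\{u_j\},\qquad\partial v\subseteq A_{j-1}\cap\mathrm{cl}\{u_j\}.$$
Write $z=(z_{\rm out},z_{\rm in})$ for the coordinates outside and inside $D_v$. Let $I(z)=\mathbf 1\{z_{\partial v}=x_{\partial v}\}$. Let $Y$ have the law under $\mu$ of $X_{\rm in}$ given $I(X)=1$.

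The function $z\mapsto I(z)\,h(x_{\rm out},z_{\rm in})$ lies in $\mathcal P_{2K}(\mathrm{cl}\{u_j\})$ and equals $h(x)$ at $x$. Hence
$$h(x)^2\le R_{u_j}(x)\,\mathbb E_\mu\big[I(X)\,h(x_{\rm out},X_{\rm in})^2\big]\le R_{u_j}(x)\,\mathbb E\,h(x_{\rm out},Y)^2.$$
For fixed $Y$, the function $z\mapsto I(z)\,h(z_{\rm out},Y)$ lies in $\mathcal P_{2K-(j-2)\omega}(A_{j-1})$. By the induction hypothesis,
$$h(x_{\rm out},Y)^2\le\prod_{i<j}R_{u_i}(x)\cdot\mathbb E_{Z\sim\nu_{j-1}}\big[I(Z)\,h(Z_{\rm out},Y)^2\big].$$
When $I(Z)=1$, the point $(Z_{\rm out},Y)$ has exactly the law of $Z$ grafted at $v$. So the last expectation, averaged over $Y$, is at most $\mathbb E_{\nu_j}h^2$. This proves (C.1). Since $2K-(m-1)\omega\ge K$, the case $j=m$ covers all of $\mathcal P_K(\mathrm{cl}\,W)$.

*Step 3: the prescribed grafts occur often enough.* Number the rounds $2,\dots,k$. Consider the event that in each round $j\le m$ the only marked node of $\mathrm{cl}(W)$ is $v_j$, and that in later rounds no node of $\mathrm{cl}(W)$ is marked. Since $|\mathrm{cl}\,W|\le kH$, this event has probability at least $(4^kH)^{-(k-1)}$.

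A graft at a node outside the closed set $\mathrm{cl}(W)$ changes no coordinate in it, and $\partial v_j\subseteq\mathrm{cl}(W)$. So on this event the coordinates in $\mathrm{cl}(W)$ have the same law as under $\nu_m$. Thus $\mathbb E_{\nu_m}h^2\le L\,\mathbb E_\rho h^2$ for $h\in\mathcal P_K(\mathrm{cl}\,W)$. Together with (C.1), this proves the lemma. ∎

### C.2 One design for all near-optimal actions

Put $\Gamma=\Delta d\,m_\theta^{(k-2)/2}$.

**Lemma C.2.** For every $t>0$ there is a distribution $\rho$ with $\mathbb E_\rho\,\mathrm{gap}_{\bar f}\le t$ such that $\Phi(\rho+\theta\pi;x)\le L\Gamma$ whenever $\mathrm{gap}_{\bar f}(x)\le t$.

*Proof.* Let $\rho$ range over distributions with $\mathbb E_\rho\,\mathrm{gap}_{\bar f}\le t$. Let $\mu_0$ range over distributions on $\{x:\mathrm{gap}_{\bar f}(x)\le t\}$. Both sets are nonempty, compact and convex. The payoff
$$\mathbb E_{x\sim\mu_0}\log\Phi(\rho+\theta\pi;x)$$
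is continuous, linear in $\mu_0$, and convex in $\rho$ by Lemma A.3(4). By the minimax theorem [20], it suffices to find, for each $\mu_0$, a feasible $\rho$ with payoff at most $\log(L\Gamma)$.

Obtain $\mu$ from $\mu_0$ by replacing the coordinates outside $S$ with independent uniform values. Its support contains that of $\mu_0$, and $\mathbb E_\mu\bar f=\mathbb E_{\mu_0}\bar f$. So the distribution $\rho$ that Lemma C.1 assigns to $\mu$ is feasible.

A variable $i\notin S$ is an isolated root with a uniform value, so $R_i\le b$. For $i\in S$, the function $R_i$ depends only on $x_S$, so $\mathbb E_{\mu_0}R_i=\mathbb E_\mu R_i\le L$. Define
$$Q(x)=bd+\sum_{i\in S}R_i(x).$$
Then $Q\ge d$ and $\mathbb E_{\mu_0}Q\le Ld$. Moreover, $Q(x)$ bounds the sum of $R_i(x)$ over any $d$ variables.

Let $x$ be in the support of $\mu_0$, and let $W\prec e$. Lemmas C.1 and A.3 give
$$\Lambda_W(\rho+\theta\pi;x)\le L\min\Big\{\prod_{u\in W}R_u(x),\ \frac1\theta\Big\}\le L\max_{i\in e}\ \min\{R_i(x),\theta^{-1/k}\}^k.$$
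For an admissible $E$, each variable lies in at most $\Delta$ groups. Using $k\ge2$, we obtain
$$\begin{aligned}
\sum_{e\in E}\sum_{W\prec e}\Lambda_W(\rho+\theta\pi;x)^{1/2}
&\le L\Delta\sum_{i\in\bigcup E}\min\{R_i(x),\theta^{-1/k}\}^{k/2}\\
&\le L\Delta\,Q(x)\min\{Q(x),\theta^{-1/k}\}^{(k-2)/2}\\
&\le L\Gamma\,\big(Q(x)/d\big)^{k/2}.
\end{aligned}$$
The right side does not depend on $E$, so it bounds $\Phi(\rho+\theta\pi;x)$. Take logarithms and apply Jensen's inequality to $\log(Q/d)$. ∎

*Proof of Theorem 3.2.* Write $\theta=2^{-\ell}$. For $0\le j\le\ell$, let $\rho_j$ be given by Lemma C.2 with $t=2^j\tau$. Let $\rho$ be the normalization of
$$\sum_{j=0}^{\ell}4^{-j}(\rho_j+\theta\pi).$$
This measure has mass between $1$ and $4$. All gaps are at most $2\Delta d$, so
$$\mathbb E_\rho\,\mathrm{gap}_{\bar f}\le\sum_j4^{-j}\big(2^j\tau+\tau/2\big)\le3\tau.$$
Given $x$, take the least $j\ge0$ with $\mathrm{gap}_{\bar f}(x)\le2^j\tau$. Then $j\le\ell$ and $2^j\le2(1+\mathrm{gap}_{\bar f}(x)/\tau)$. Since $\rho\ge4^{-j-1}(\rho_j+\theta\pi)$, Lemma A.3(1) gives $\Phi(\rho;x)\le2^{j+1}L\Gamma$. ∎

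## D Proof of Theorem 3.3

**Failure events.** Two relevant variables share a bucket with probability at most $1/T$. Otherwise the function induced on the buckets lies in the same class and has the same maximum, so we may assume $p\le d^2T$. There are at most $T$ calls to Fit, and each call whose hypotheses hold fails with probability at most $T^{-2}$. The total gap never exceeds $2\Delta dT$. So collisions, and the rounds after a first failure, contribute at most $4\Delta d$ to the regret.

**Warm start.** Lemma A.3(3) gives $\Phi(\pi;x)\le L\Delta d$. For large enough $\lambda$, Theorem 3.1 shows that each call turns a bound $\|f-f_0\|_\infty\le B$, with $B\ge1$, into the bound $B/2$. We start from $B=2^{\lceil\log_2(\Delta d)\rceil}$ and end with $\|f-f_0\|_\infty\le1$. This stage has regret at most $L\Delta^3d^3$.

**Phases.** We show that the phase with parameter $\theta$, and $\tau=4\Delta d\theta$, begins with
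$$|\bar f(x)-f(x)|\le\tfrac14\big(\mathrm{gap}_f(x)+\tau\big)\quad\text{for all }x.\tag{D.1}$$
The warm start gives this for $\theta=1$. Suppose it holds for $\theta$. Then $|\max\bar f-\max f|\le\tau/4$, and therefore
$$\tfrac34\,\mathrm{gap}_f-\tfrac\tau2\ \le\ \mathrm{gap}_{\bar f}\ \le\ \tfrac54\,\mathrm{gap}_f+\tfrac\tau2.\tag{D.2}$$
The phase has length $n\ge\lambda\theta^{-2}m_\theta^{k-2}$. For large enough $\lambda$, Theorems 3.1 and 3.2 give
$$|\hat f-f|\le\frac{L\,m_\theta^{(k-2)/2}}{\theta\sqrt n}\big(\mathrm{gap}_{\bar f}+\tau\big)\le\frac{\mathrm{gap}_{\bar f}+\tau}{12}\le\frac{\mathrm{gap}_f+\tau}8.$$
This implies (D.1) for the next phase, where $\tau$ is halved.

**Regret.** Lemma A.2(1) and Theorem 3.2 give $\mathbb E\,\mathrm{gap}_{\bar f}(X^U)\le3\tau$. By (D.2), each query in the phase has expected true gap at most $5\tau=20\Delta d\theta$.

Fix any $\theta_*>0$. The phases with $\theta\le\theta_*$ cost at most $20\Delta d\,\theta_*T$ in total. A phase with $\theta>\theta_*$ costs at most $L\Delta d\,\theta^{-1}m_\theta^{k-2}$, and this bound at least doubles from one phase to the next. So all phases together cost at most
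$$L\Delta d\,\Big(\theta_*T+\min\big\{d^{k-2}\theta_*^{-1},\ \theta_*^{-(2k-2)/k}\big\}\Big).$$
The choice $\theta_*=\sqrt{d^{k-2}/T}$ gives $L\Delta\,d^{k/2}\sqrt T$. The choice $\theta_*=T^{-k/(3k-2)}$ gives $L\Delta\,d\,T^{(2k-2)/(3k-2)}$. ∎

## E Proof of Theorem 3.4

It suffices to use binary variables. For $b>2$, compose each coordinate with a fixed surjection $[b]\to\{0,1\}$.

**Lemma E.1.** Suppose every learner has expected regret at least $G$ under some prior. Draw $r$ functions independently from this prior, place them on disjoint sets of variables, and add them. Then every learner has expected regret at least $rG$ on the sum.

*Proof.* The gap of the sum is the sum of the gaps. A learner for the sum yields a learner for block $j$: draw the other blocks privately and add their values to the observations. Hence each block contributes at least $G$. ∎

The hard block uses sequential counters [19] to penalize any action that tests several candidate groups at once.

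**Lemma E.2.** Let $k\ge3$, $u\ge2$ and $T\ge u^{3k-2}$. There is a prior on functions of at most $3ku$ variables under which every learner has expected regret at least $\frac1{16}\sqrt{u^kT}$. These functions have components bounded by $1$, groups of size at most $k$, degree at most $2$ and treewidth at most $k-1$.

Without the degree requirement, $T\ge u^{3k-4}$ suffices.

*Proof.* For each $j\in[k]$, take bits $z_{j,1},\dots,z_{j,u}$ and $s_{j,0},\dots,s_{j,u}$. For $a\in[u]^k$ define
$$P=\sum_{j,i}\mathbf 1\{s_{j,i}\ne s_{j,i-1}+z_{j,i}\},\qquad g_a=\prod_{j=1}^kz_{j,a_j},\qquad\delta=\tfrac14\sqrt{u^k/T}\le\tfrac14,$$
where the addition is over the integers. The prior puts mass $1/2$ on $f^0=-P$ and spreads the rest uniformly over the functions $f^a=-P+\delta g_a$.

Each variable lies in at most two groups. The dependency graph consists of triangles and at most one $k$-clique, glued at cut vertices. Its treewidth is therefore at most $k-1$.

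The sum $\sum_i(z_{j,i}-s_{j,i}+s_{j,i-1})$ telescopes. Each term is at most $2$, and it vanishes when its constraint holds. Hence $\sum_iz_{j,i}\le\min\{u,1+2P\}$ for each $j$. Treating $P=0$ and $P\ge1$ separately gives
$$u^{-k}\sum_ag_a^2=u^{-k}\prod_j\sum_iz_{j,i}\le u^{-k}\big(1+3u^{k-1}P\big).\tag{E.1}$$

Fix a learner. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of its history under $f^0$ and $f^a$. Its regret under $f^0$ is $G_0=\mathbb E_0\sum_tP(x_t)$. If $G_0\ge\delta T$, we are done. Otherwise, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac{\delta^2}2\,\mathbb E_0\sum_tg_a(x_t)^2.$$
The assumption on $T$ implies $u^{k-1}\delta\le1/4$. By (E.1), the average of these divergences over $a$ is at most
$$\frac{\delta^2T}{2u^k}\big(1+3u^{k-1}\delta\big)\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $1/4$.

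Let $N_a$ count the rounds in which $P=0$ and $z_{j,a_j}=1$ for every counter $j$. A round is counted for at most one $a$, so the average of $\mathbb E_0N_a$ is at most $T/4$. The average of $\mathbb E_aN_a$ is then at most $T/2$. We have $\max f^a=\delta$, and $f^a\le0$ in every round not counted by $N_a$. So the average regret under the $f^a$ is at least $\delta T/2$. The regret under the prior is at least $\delta T/4=\frac1{16}\sqrt{u^kT}$.

For the last claim, use $k-1$ counters and $u$ further bits $y_1,\dots,y_u$. For $a\in[u]^{k-1}$ and $\sigma\in\{\pm1\}^u$, replace $g_a$ by
$$g_{a,\sigma}=\prod_{j<k}z_{j,a_j}\cdot\frac1u\sum_{i=1}^u\sigma_i(2y_i-1).$$
This adds $u$ groups of size $k$ that share $k-1$ variables, and the treewidth is still at most $k-1$. The average of $g_{a,\sigma}^2$ over $(a,\sigma)$ is at most $u^{-k}(1+3u^{k-2}P)$. The assumption $T\ge u^{3k-4}$ gives $u^{k-2}\delta\le1/4$, so the average divergence is again at most $1/16$. There are $u^{k-1}\ge4$ values of $a$. Also $|g_{a,\sigma}|\le1$, and the value $1$ is attained with $P=0$. The argument with $N_a$ therefore applies unchanged. ∎

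*Proof of Theorem 3.4.* First take one bit and the uniform prior on $f^\pm(x)=\pm\delta x$, with $\delta=1/(2\sqrt T)$. The two histories have divergence at most $2\delta^2T=1/2$, hence total variation distance at most $1/2$. So the two regrets sum to at least $\delta T/2$. Lemma E.1 with $r=d$ gives the lower bound $d\sqrt T/8$. This settles $k=2$.

For $k\ge3$, let
$$u=\Big\lfloor\min\big\{T^{1/(3k-2)},\ d/(3k)\big\}\Big\rfloor.$$
If $u<2$, then $\mathcal R(d,T)\le(6k)^{(k-2)/2}d\sqrt T$, and the previous bound suffices. Otherwise, apply Lemma E.1 to $r=\lfloor d/(3ku)\rfloor\ge d/(6ku)$ copies of the prior in Lemma E.2. Every resulting sum lies in $\mathcal F$, and the expected regret is at least
$$\frac{d}{96k}\,u^{(k-2)/2}\sqrt T\ \ge\ c\,\mathcal R(d,T).$$

Without the degree condition, replace $3k-2$ by $3k-4$ in the definition of $u$. The exponent of $T$ in the second term becomes $\frac12+\frac{k-2}{2(3k-4)}=\frac{2k-3}{3k-4}$. ∎
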